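# On Mitigating Affinity Bias when Groups Are Not Equally Biased

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the affinity bandits of Faw, Caramanis and Hoffmann, every hire joins the hiring committee, and the committee discounts a candidate by an unknown function of the share of seats held by the candidate's group. That function is the same for all $K$ groups, which lets round-robin elimination achieve regret $\widetilde O(\sqrt n)$. We ask what is achievable when each group has its own unknown bias function, assuming that a committee drawn entirely from one group judges that group fairly. Learning remains possible, but the costs of exploring different groups now multiply. For Lipschitz biases, we prove matching upper and lower bounds in three regimes:

- The minimax regret is $\Theta(n^{K/(K+1)})$.
- The optimal coefficient of $\log n$ is governed by a *product* of inverse gaps, in place of the usual sum.
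- Without knowledge of the horizon, the optimal high-probability regret exponent is $1-1/\rho$, where $\rho=1+K^K/(K-1)^{K-1}$ is a cow-path search ratio.

We extend all three results to every Hölder smoothness $s\ge1$.

## 1 Introduction

Evaluators tend to favour candidates who resemble them. When those candidates later become evaluators, the preference feeds on itself. Faw, Caramanis and Hoffmann [FCH25] model this loop as a bandit problem. Pulling arm $i$ means hiring from group $i$. The hire is worth $\mu_i$ on average, but the committee perceives $\mu_i f(x_i)$, where $x_i$ is the group's current share of the committee. They show that hiring from all surviving groups in turn is nearly optimal, even when $f$ is unknown.

That conclusion rests on a symmetry. Since one function $f$ serves every group, equal shares produce equal discounts, and these cancel in a comparison. There is little reason to expect this symmetry. A committee that is one-third theorists may undervalue theorists far more than a committee that is one-third engineers undervalues engineers. We therefore ask:

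> *How well can a committee learn whom to hire if each group is subject to its own unknown bias function?*

We keep the property that makes the bias an affinity bias: it is caused by outsiders, and disappears when there are none. A group can then be measured accurately only while it holds almost every seat. Nobody leaves the committee, so each group must far outnumber all those measured before it. As a result, the number of groups enters the exponent of the regret.

### 1.1 Main contributions

**Minimax regret.** For Lipschitz bias functions, the minimax regret is of order exactly $n^{K/(K+1)}$. For Hölder smoothness $s\ge 1$ it is $n^{1-1/\kappa}$, up to a factor smaller than $(\log n)^{1/4}$, where
$$\kappa=2+\frac{K-1}{s}+\frac{s-1}{2s^2}.$$
The first two terms reflect the time needed to measure every group. The third is the price of measuring a group that turns out to be inferior.

**A product law for logarithmic regret.** We determine the optimal coefficient of $\log n$, up to factors independent of the gaps. With Lipschitz biases and all suboptimal gaps equal to $\Delta$, it is $\Delta^{-(K-1)}$, against $(K-1)/\Delta$ in the classical problem. A consistent policy pays this price even when the committee happens to be unbiased.

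**Horizon-free learning as a search problem.** We find the optimal exponent for regret bounds that hold at all times with high probability. On a logarithmic clock, the learner is searching $K$ rays. For two groups and Lipschitz biases, the exponent is $4/5$.

One elimination procedure, run with three different plans, gives all the upper bounds.

### 1.2 Related works

The closest work is [FCH25]. For a common $f$, it proves regret bounds of order $f(1/(15K))^{-2}\sum_i\log(n)/\Delta_i$ and $f(1/(15K))^{-1}\sqrt{Kn\log n}$, and a lower bound close to the first. Its Lemma D.6 (on the arms' first large-bias times) and surrounding argument show that raising the shares of many arms in succession becomes geometrically more expensive. Our Lemma B.3 applies the same observation to shares near one. We know of no earlier bounds for group-specific functions in this model.

Gaucher, Carpentier and Giraud [GCG22] study a fixed group-dependent bias in linear bandits. Tang, Ho and Liu [THL21] let real rewards depend on discounted past allocations through arm-specific Lipschitz functions. Both obtain the exponent $2/3$, whatever the number of arms. In multi-fidelity bandits [KDSP16], less biased observations can be bought at fixed prices, whereas here each purchase raises the price of the next. Exponents that depend on $K$ also arise, for a different reason, under switching budgets [SX19].

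We borrow successive elimination [EMM06], Richardson extrapolation [R11], confidence levels that decrease with the sample size [AB09], the estimate–verify–fall back pattern [LS17], and changes of measure at stopping times [LR85, KCG16]. Search on $K$ rays has optimal ratio $1+2K^K/(K-1)^{K-1}$ [G74, BCR93]. Our constant $\rho$ is that ratio with the cost of return trips removed.

## 2 Problem Setting

There are $K\ge2$ arms with means $\mu_i\in[0,1]$ and gaps $\Delta_i=\max_k\mu_k-\mu_i$. At time $t$ the policy pulls $A_t$ and observes $Y_t$. Let $T_i(t)$ count the pulls of arm $i$ up to time $t$. The realized and expected regret are
$$\widehat R(n)=\sum_i\Delta_iT_i(n),\qquad R(n)=\mathbb E\,\widehat R(n).$$
The committee starts with $T_i^0\ge1$ members of group $i$, and $t_0=\sum_iT_i^0$. The *share* of arm $i$ at time $t$ is
$$x_i(t)=\frac{T_i^0+T_i(t-1)}{t_0+t-1}.$$
Let $\mathcal F_t$ be generated by the policy's internal randomness and the first $t$ observations.

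Fix $s\ge1$ and $L>0$, and put $\sigma=1/s$ and $\ell=\lceil s\rceil-1$. Let $\mathcal C(s,L)$ consist of the nondecreasing $L$-Lipschitz functions $f:[0,1]\to[0,1]$ with $f(1)=1$ that have $\ell$ derivatives and satisfy $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{s-\ell}$.

**Assumption 2.1 (Group-specific feedback).** There are $f_1,\dots,f_K\in\mathcal C(s,L)$ such that
$$Y_t=\mu_{A_t}f_{A_t}\big(x_{A_t}(t)\big)+\xi_t,$$
where $\xi_t$ is centred and $1$-subGaussian given $\mathcal F_{t-1}$. The environment is *Gaussian* if the $\xi_t$ are independent standard normals.

**Features of the model.**

**(i) It contains affinity bandits.** Taking $s=1$ and $f_1=\dots=f_K$ gives the model of [FCH25], with $f(1)$ absorbed into the means.

**(ii) Some normalization is necessary.** Without one, an arm with $\mu=1/4$ and $f\equiv1$ looks exactly like an arm with $\mu=3/4$ and $f\equiv1/3$. Against a second arm of mean $1/2$, this forces linear regret.

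**(iii) What the learner knows.** Our policies use $s$ and $L$. They do not use the $f_i$ or the $T_i^0$, except that the horizon-free policy uses an upper bound on $t_0$. The lower bounds allow the $T_i^0$ to be known.

Throughout, $K,s,L$ and the $T_i^0$ are fixed, and $\lesssim$ hides constants depending only on $K,s,L$.

**Definition 2.2.** As in [FCH25], a family of policies $(\pi_n)$ is *consistent with exponent* $a\in(0,1)$ if there is a $C$ such that $\pi_n$ has $R(n)\le Cn^a$ for every $n$ and every environment.

An exponent $\theta$ is *attainable without the horizon* if, for every $\zeta\in(0,1)$, there are a single policy and a constant $C$ such that, in every environment,
$$\Pr\big[\widehat R(n)\le Cn^\theta\text{ for all }n\big]\ge1-\zeta .$$

Our results involve three quantities. The first two are
$$\kappa=2+(K-1)\sigma+\frac{\sigma(1-\sigma)}2,\qquad \rho=\sigma+D_*,\quad\text{where } D_*=\min_{y>1}\;y^{K-1}\max\Big\{2,\frac{\sigma y}{y-1}\Big\}.$$
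The third is $H=\max_SH(S)$, where $S$ ranges over nonempty sets of suboptimal arms and
$$H(S)=\frac{\min_{i\in S}\Delta_i}{(\max_{i\in S}\Delta_i)^{2-\sigma}}\prod_{i\in S}\Delta_i^{-\sigma}.$$
A singleton gives the Lai–Robbins term $H(\{i\})=1/\Delta_i$.

## 3 What makes unequal biases hard?

**Equal shares no longer give a fair comparison.** Let $\mu=(0.6,0.5)$, $f_1(x)=x$ and $f_2\equiv1$. Under round robin, the mean feedback tends to $0.3$ for the better arm and equals $0.5$ for the worse one. More data only confirms the wrong ranking.

**Exploration costs multiply.** To learn $\mu_i$ within $\delta$, one needs about $\delta^{-2}$ pulls at share $1-O(\delta^\sigma)$. If the other groups already have $N$ members, reaching that share takes about $N\delta^{-\sigma}$ pulls. Measuring all groups in turn therefore takes time $\delta^{-2-(K-1)\sigma}$.

**Screening has a cost of its own.** Before giving an arm a long run, one would like a rough check that it is not much worse than the others. But the check enlarges the committee, which lengthens every later run. This tension produces the last term of $\kappa$.

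## 4 Regret upper bounds for unknown, unequal biases

Let $B=2^{\ell+1}$. *Round* $r\ge0$ consists of the times $B^r<t\le B^{r+1}$, and our algorithm plays one arm per round. While one arm is being played, the share of all the others decays like $1/t$. We extrapolate the feedback to $1/t=0$.

Let $b_0,\dots,b_\ell$ be the Lagrange weights with $\sum_kb_kP(2^{-k})=P(0)$ for all polynomials $P$ of degree at most $\ell$, and let $\Gamma=\sum_k|b_k|\ge1$. Define
$$\widehat\mu(r)=B^{-r}\sum_{m=B^r}^{2B^r-1}\;\sum_{k=0}^{\ell}b_k\,Y_{2^km+1}.\tag{1}$$
The times in (1) are distinct and lie in round $r$. For $s=1$, this is just the average over the round.

> **Algorithm 1: Elimination by long runs**
>
> **Input:** levels $\Lambda_r\ge1$ and a *plan*, which is a sequence of arms $i_j$ with targets $\delta_j\in(0,1]$.
>
> Pull any arm at time $1$. Set $\mathcal A=[K]$, and give each arm the estimate $\widehat\mu_i=1/2$ and the width $w_i=1$.
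>
> **For** each $j$ in turn (*run* $j$), let $N$ be the number of pulls made so far and let $i=i_j$. **While** $i\in\mathcal A$ and $w_i>\delta_j$:
>
> 1. Play $i$ throughout the next round $r$. Compute $\widehat\mu(r)$ and $w(r)=\Gamma\big(L(N/B^r)^s+3\sqrt{\Lambda_r/B^r}\big)$.
> 2. If $w(r)<w_i$, replace $(\widehat\mu_i,w_i)$ by $(\widehat\mu(r),w(r))$.
> 3. Remove from $\mathcal A$ every $k$ with $\widehat\mu_k+w_k<\max_{l\in\mathcal A}(\widehat\mu_l-w_l)$.
>
> If the plan ends, play one active arm from then on.

**Theorem 4.1 (Worst case).** For all sufficiently large $n$, Algorithm 1 with a suitable plan satisfies, in every environment,
$$R(n)\lesssim n^{1-1/\kappa}(\log n)^{(1-\sigma)/(2\kappa)}.$$

The plan ends by measuring each arm to a common accuracy $\varepsilon$. Before that, it screens the arms as finely as it can without delaying this final pass. The finest screening accuracy is about $\varepsilon^{1-\sigma/2}$, and it goes to the arm whose final run is last and longest.

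**Theorem 4.2 (Instance-dependent).** There is a consistent family of policies such that $\limsup_nR(n)/\log n\lesssim H$ in every environment with a unique optimal arm.

Here a short pilot ranks the arms, which are then measured from worst to best.

**Theorem 4.3 (Horizon-free).** Every $\theta>1-1/\rho$ is attainable without the horizon.

Here the plan cycles through the arms with doubly exponentially decreasing targets. The proofs are in Appendix A.

## 5 Matching lower bounds

**Theorem 5.1 (Worst case).** For all sufficiently large $n$, every policy has $R(n)\gtrsim n^{1-1/\kappa}$ in some Gaussian environment.

**Theorem 5.2 (Instance-dependent).** Consider a Gaussian environment with at least one suboptimal arm, all $\mu_i\in[1/4,3/4]$, and all $f_i\in\mathcal C(s,L/2)$. Every family that is consistent with exponent $a$ satisfies
$$\liminf_nR(n)/\log n\gtrsim(1-a)H.$$

**Theorem 5.3 (Horizon-free).** No $\theta<1-1/\rho$ is attainable without the horizon.

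For $s=1$ we have $\kappa=K+1$, and the logarithm in Theorem 4.1 disappears. Also, $y^K/(y-1)$ is minimized at $y=K/(K-1)$, where $y/(y-1)=K\ge2$. Hence $D_*=K^K/(K-1)^{K-1}$, and we obtain the following.

**Corollary 5.4 (Lipschitz biases).** For $s=1$, the minimax regret is $\Theta(n^{K/(K+1)})$, and the infimum of the exponents attainable without the horizon is $K^K/\big(K^K+(K-1)^{K-1}\big)$. In the environments of Theorem 5.2 with a unique optimal arm, the optimal coefficient of $\log n$ has order
$$\max_S\;\frac{\min_{i\in S}\Delta_i}{\max_{i\in S}\Delta_i}\prod_{i\in S}\frac1{\Delta_i}.$$

**Remark 5.5 (A slight asymmetry suffices).** For $s=1$ and $L\ge2$, the environments used for Theorem 5.1 have $f_i(x)=x$ for all arms but one. The remaining function is uniformly within $4n^{-1/(K+1)}$ of the others. Theorem 5.2 even covers $f_1=\dots=f_K\equiv1$, so the mere possibility of unequal biases forces the product law.

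### 5.1 Proof outline

The full proofs are in Appendix B.

**Step 1: Hiding a change near share one.** We can shift $\mu_i$ by $\delta$ while altering the feedback only at shares above $1-O(\delta^\sigma)$. We say that arm $i$ has been *audited at scale* $\delta$ once it has about $\delta^{-2}$ pulls at such shares.

**Step 2: Every arm must be audited.** Before the audit, the policy cannot detect the shift. It therefore cannot tell whether it should be playing the arm.

**Step 3: Audits compound.** On every trajectory, an arm audited at scale $\delta$ outnumbers each previously audited arm by a factor of order $\delta^{-\sigma}$.

**Step 4: A deterministic problem remains.** Multiplying the inequalities of Step 3 gives Theorem 5.2. For Theorem 5.1, we consider the first scale at which the last arm was not screened, and show that both too little and too much screening are expensive. For Theorem 5.3, audits at many scales have deadlines, which yields the search problem.

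## Discussion and limitations

Under a common bias function, balanced representation makes comparisons between groups trustworthy. Our results show that this depends on the symmetry between groups. Without it, reliable learning in this model requires periods in which one group dominates the committee, and the cost grows quickly with the number of groups. This suggests that an outside calibration of the biases could be very valuable.

We treat $K$ as fixed and do not optimize the constants, which may be exponential in $K$. For $s>1$, a small power of $\log n$ separates Theorems 4.1 and 5.1. Our policies need $s$ and $L$. The horizon-free results concern high-probability guarantees only, and do not decide the endpoint $\theta=1-1/\rho$.

## A Analysis of the elimination algorithm

### A.1 Three lemmas

Let $\bar\xi_r$ be the expression (1) with $\xi$ in place of $Y$. Its coefficients are deterministic, so it is subGaussian with parameter $\Gamma B^{-r/2}$. Define
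$$Z=\sup_r\Big(|\bar\xi_r|-2\Gamma\sqrt{\Lambda_r/B^r}\Big)_+,$$
where $r$ ranges over the rounds ending by the horizon, or over all rounds if there is no horizon. The subGaussian tail bound and its integral give
$$\Pr[Z>0]\le\sum_r2e^{-2\Lambda_r},\qquad \mathbb EZ\le\sum_r3\Gamma B^{-r/2}e^{-2\Lambda_r}.\tag{2}$$
In this subsection we assume that
$$\Lambda_rB^r\ge L^2t_0^2\quad\text{for all }r.\tag{3}$$

**Lemma A.1 (Valid widths).** At all times, $|\widehat\mu_i-\mu_i|\le w_i+Z$ for every arm $i$.

*Proof.* This holds initially. Consider a round $r$ in a run of arm $i$ that began after $N$ pulls. Let $O\le N\le B^r$ be the number of earlier pulls of other arms.

For $t$ in this round, $1-x_i(t)$ is a weighted average of $O/(t-1)$ and $(t_0-T_i^0)/t_0$. Both lie in $[0,1]$, and the second has weight at most $t_0/B^r$. Put $\phi(u)=\mu_if_i(1-u)$. The mean feedback at time $2^km+1$ is then within $Lt_0/B^r$ of $\phi(2^{-k}O/m)$.

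Let $P$ be the Taylor polynomial of $\phi$ at $0$ of degree $\ell$. Then $P(0)=\mu_i$ and $|\phi(u)-P(u)|\le Lu^s$. Since $\sum_kb_kP(2^{-k}O/m)=\mu_i$ and $O/m\le N/B^r$,
$$|\widehat\mu(r)-\mu_i|\le\Gamma L(N/B^r)^s+\Gamma Lt_0/B^r+|\bar\xi_r|\le w(r)+Z.$$
The last step uses (3). ∎

Let $\bar w_r$ be the largest width of an active arm at the start of round $r$.

**Lemma A.2 (Regret from widths).** We have
$$\widehat R(n)\le1+4K\max_{r:\,B^r<n}B^{r+1}\bar w_r+2K^2nZ.$$
If $Z=0$, an optimal arm $i_*$ is never removed, and between rounds every active arm satisfies $\Delta_i\le2w_i+2w_{i_*}$.

*Proof.* The maximizer $l$ in step 3 survives that step. By Lemma A.1, any arm $k$ removed in the step has $\mu_k<\mu_l+2Z$. At most $K-1$ arms are removed, so the best active mean stays within $2(K-1)Z$ of the optimum. If $Z=0$, no optimal arm is removed.

Between rounds, any two active arms satisfy $\widehat\mu_i+w_i\ge\widehat\mu_k-w_k$, and hence $\mu_k-\mu_i\le2w_i+2w_k+2Z$. This proves the second claim. It also shows that an arm played in round $r$ has $\Delta_i\le4\bar w_r+2KZ$. Apply this to the last round $r$ with $B^r<n$ in which arm $i$ is played, use $T_i(n)\le\min\{n,B^{r+1}\}$, and sum over $i$. The additive $1$ covers the first pull. ∎

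For $\delta\in(0,1]$, let $V(\delta)=\max\{B^r:6\Gamma\sqrt{\Lambda_r/B^r}\ge\delta\}$. Let $N_j$ be the time at which run $j$ ends.

**Lemma A.3 (Length of a run).** Suppose that a round of run $j$ starts with $w_{i_j}\ge\delta$. Then the round ends at a time $\lesssim\max\{N_{j-1}\delta^{-\sigma},V(\delta)\}$. In particular,
$$N_j\lesssim\max\{N_{j-1}\delta_j^{-\sigma},V(\delta_j)\}.$$

*Proof.* The first round of the run ends at time $BN_{j-1}$. Any later round that starts with width at least $\delta$ follows a round $r$ of the same run with $w(r)\ge\delta$. One of the two terms of $w(r)$ is then at least $\delta/2$, so
$$B^r\le\max\{N_{j-1}(2\Gamma L/\delta)^\sigma,\,V(\delta)\}.$$
The round in question ends at time $B^{r+2}$. An empty run has $N_j=N_{j-1}$. ∎

### A.2 Proof of Theorem 4.1

Put $q=1-\sigma/2$ and
$$c=\kappa-1=2+(K-2)\sigma-(1-\sigma)q>1.\tag{4}$$
Define $\varepsilon$ by $n\varepsilon=(\log n)^{(1-\sigma)/2}\varepsilon^{-c}$. We must show that $R(n)\lesssim n\varepsilon$.

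Take $\Lambda_r=\log n$ if $B^r<\varepsilon^{-2}$, and $\Lambda_r=1$ otherwise. For large $n$, condition (3) holds, and (2) gives $\mathbb EZ\lesssim n^{-2}+\varepsilon\lesssim\varepsilon$. Moreover, $V(\varepsilon)\lesssim\varepsilon^{-2}$, and $V(\delta)\lesssim\delta^{-2}\log n$ for every $\delta$.

**The plan.** Define, for integers $j\le K$,
$$(p_j,\,a_j,\,\delta_j)=\begin{cases}\big(q^{1-j},\ 2q^{1-j},\ \varepsilon^{q^{1-j}}\sqrt{\log n}\,\big),& j\le0,\\[2pt] \big(1,\ 2+(j-1)\sigma,\ \varepsilon\big),&1\le j\le K.\end{cases}$$
These satisfy $a_j=a_{j-1}+\sigma p_j$ and $a_j\ge2p_j$. Fix $J\ge K$, depending only on $K$ and $s$, with $a_{K-J}\le1$. The plan has runs $j=1-J,\dots,K$, and run $j$ uses the arm congruent to $j$ modulo $K$, with target $\delta_j$. For large $n$, the targets are nonincreasing and at most $1$.

We have $\delta_j\ge\varepsilon^{p_j}$ and $V(\delta_j)\lesssim\varepsilon^{-2p_j}$. The number of runs is bounded, so Lemma A.3 and induction give $N_j\lesssim\varepsilon^{-a_j}$.

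**The regret.** By Lemma A.2, it suffices to show that $B^{r+1}\bar w_r\lesssim n\varepsilon$ whenever $B^r<n$. The first $K$ runs end by a time $\lesssim\varepsilon^{-1}$, so the bound holds during them. It also holds after the plan ends, since then $\bar w_r\le\varepsilon$.

Consider a round of any other run $j$. The arm being played has a width $w\in(\varepsilon,\delta_{j-K}]$, and every other active arm has width at most $\delta_{j+1-K}$. Put $Q_j=N_{j-1}\delta_{j-K}^{1-\sigma}$. Lemma A.3 with $\delta=w$ gives
$$B^{r+1}\bar w_r\lesssim Q_j+wV(w)+N_j\delta_{j+1-K}.$$
The middle term is $\lesssim\varepsilon^{-1}\log n\lesssim\varepsilon^{-c}$. The last term is at most $Q_{j+1}$ if $j<K$. If $j=K$, it is $\lesssim\varepsilon^{-1-(K-1)\sigma}\le\varepsilon^{-c}$.

Finally, $Q_j\lesssim(\log n)^{(1-\sigma)/2}\varepsilon^{-c_j}$, where $c_j=a_{j-1}-(1-\sigma)p_{j-K}$. For $j<K$,
$$c_{j+1}-c_j=\sigma p_j-\tfrac12\sigma(1-\sigma)p_{j+1-K}>0,$$
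and $c_K=c$ by (4). Hence $Q_j\lesssim n\varepsilon$ for all these runs. ∎

### A.3 Proof of Theorem 4.2

For small $n$, play arbitrarily. For large $n$, let $\eta=1/\log\log n$ and proceed in two stages.

**Pilot.** Run Algorithm 1 without step 3, with $\Lambda_r=\sqrt{\log n}$, giving each arm one run with target $\eta$. Call the resulting estimates $\widetilde\mu_i$. Let $\widetilde\Delta_i$ be $\max_k\widetilde\mu_k-\widetilde\mu_i$, clipped to $[\eta,1]$.

**Main stage.** Reset the estimates and widths, but not the clock, and continue Algorithm 1 with $\Lambda_r=\log n$. Pass $0$ visits the arms in increasing order of $\widetilde\mu_i$, with targets $\widetilde\Delta_i/8$. Pass $k\ge1$ visits every arm with target $2^{-2^k}$.

Condition (3) holds for large $n$. Lemmas A.1 and A.3 apply to each stage, and the second claim of Lemma A.2 applies to the main stage. By Lemma A.3, the pilot ends at a time $\lesssim\eta^{-K-1}\sqrt{\log n}$, hence by time $\log n$. Similarly, pass $0$ ends by time $\log^2n$.

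By (2), the main stage has $Z>0$ with probability at most $2n^{-2}\log_2n$. This event contributes $o(1)$ to the regret, uniformly over environments. From now on, assume that $Z=0$ in the main stage.

**A bound that holds whatever the pilot returns.** By Lemma A.3, a run with target $\delta$ multiplies any upper bound $N\ge\log^2n$ on the elapsed time by at most $C\delta^{-2}$. So pass $k$ ends by time $2^{E2^k}\log^2n$, for a constant $E\ge1$.

By Lemma A.2, a suboptimal arm $i$ is removed by the end of the first pass $k\ge1$ with $4\cdot2^{-2^k}<\Delta_i$. This $k$ is at least $2$, and its minimality gives $2^{2^k}\le(4/\Delta_i)^2$. Therefore
$$T_i(n)\le(4/\Delta_i)^{2E}\log^2n.\tag{5}$$
Together with $T_i(n)\le n$, this gives $\Delta_iT_i(n)\le4n^{1-1/(2E)}(\log n)^{1/E}$. The family is therefore consistent.

**The leading term.** Fix an environment with a unique optimal arm $i_*$. Some pilot estimate errs by more than $\eta$ with probability at most $2e^{-2\sqrt{\log n}}\log_2n$. By (5), this event contributes $o(1)$.

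Otherwise, for large $n$, pass $0$ visits the suboptimal arms in nonincreasing order of their gaps, and then visits $i_*$ with target $\eta/8$. Label the suboptimal arms $1,\dots,K-1$ in this order. They satisfy $|\widetilde\Delta_i-\Delta_i|\le2\eta$. One that survived pass $0$ would have $\Delta_i\le(\Delta_i+3\eta)/4$ by Lemma A.2, which is false for large $n$.

Hence $T_k(n)\le N_k$, the time at which arm $k$'s run in pass $0$ ends. The pilot ends at a time $N_0\le\log n$, and $N_k\lesssim\max\{N_{k-1}\Delta_k^{-\sigma},\Delta_k^{-2}\log n\}$. Unrolling this recursion gives
$$\Delta_kN_k\lesssim\log n\cdot\max_{j\le k}\ \Delta_k\Delta_j^{-2}\prod_{j<l\le k}\Delta_l^{-\sigma}=\log n\cdot\max_{j\le k}H(\{j,\dots,k\}).$$
Summing over $k$ completes the proof. ∎

### A.4 Proof of Theorem 4.3

Let $y$ attain the minimum defining $D_*$. Fix $A>\max\{2,\sigma y/(y-1)\}$ and put $\rho'=\sigma+Ay^{K-1}$. Since $\rho'$ can be made arbitrarily close to $\rho$, it suffices to attain $1-1/\rho'$. In this proof, constants may also depend on $A$, $\zeta$ and $t_0$.

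Take $\Lambda_r=r+L^2t_0^2+\log(4/\zeta)$, where $t_0$ may be replaced by an upper bound. Then (3) holds, and $Z=0$ with probability at least $1-\zeta$ by (2). Run $j\ge1$ uses the arm congruent to $j$ modulo $K$, with target $\delta_j=\exp(-y^j)$.

We have $V(\delta)=\delta^{-2+o(1)}$ as $\delta\to0$, so Lemma A.3 gives
$$\log N_j\le O(1)+\max\{\log N_{j-1}+\sigma y^j,\ (2+o(1))y^j\}.$$
Since $A>2$ and $A/y+\sigma<A$, induction yields $\log N_j\le Ay^j+O(1)$.

Fix a round $r$ and put $\delta=\bar w_r/3<1/e$. Let $j\ge1$ be the first index with $\delta_j\le\delta$, so that $y^{j-1}<\log(1/\delta)$. Runs $j,\dots,j+K-1$ visit all the arms, with targets at most $\delta$. Thus round $r$ either belongs to a run of index at most $j+K-2$, or belongs to run $j+K-1$ and starts with that run's arm having width above $\delta$. In both cases, Lemma A.3 gives
$$B^{r+1}\lesssim\max\{N_{j+K-2}\,\delta^{-\sigma},V(\delta)\}\lesssim\delta^{-\rho'}.$$
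Hence $B^{r+1}\bar w_r\lesssim(B^{r+1})^{1-1/\rho'}$. On the event $Z=0$, Lemma A.2 now gives $\widehat R(n)\lesssim n^{1-1/\rho'}$ for all $n$. ∎

## B Lower bounds: deferred proofs

All environments in this appendix are Gaussian. Put
$$\beta=\min\{L/2,1\},\qquad\lambda=\frac{\beta}{4s^s},\qquad h(\delta)=\min\{1,(\delta/\lambda)^\sigma\},\qquad\bar\delta=2^{-s}\lambda.$$
Let $\nu_0$ be the environment in which every arm has mean $1/2$ and bias function $f_0(x)=1-\beta(1-x)$. Note that $f_0\in\mathcal C(s,L/2)$.

### B.1 Hidden changes and audits

**Lemma B.1 (Hiding a change).** In each case below there is an environment, satisfying Assumption 2.1, in which $\mu_i$ is changed as stated and the other arms are unchanged. The mean feedback of arm $i$ changes by at most $\delta$, and only at shares $x\ge1-h(\delta)$.

- (a) If $f_i\in\mathcal C(s,L/2)$, $\mu_i\ge1/4$ and $0<\delta\le1-\mu_i$, then $\mu_i$ can be raised by $\delta$.
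- (b) In $\nu_0$, the mean $\mu_i$ can be lowered by any $\delta\in(0,\lambda]$.

*Proof.* If $\delta>\lambda$ in case (a), keep $f_i$ and raise $\mu_i$. Otherwise, let $\psi(x)=\lambda(x-1+h(\delta))_+^s$. This function is nondecreasing, vanishes on $[0,1-h(\delta)]$, and has $\psi(1)=\delta$. Both its Lipschitz constant and the Hölder constant of $\psi^{(\ell)}$ are at most $\lambda s^s=\beta/4\le L/8$. Give arm $i$ the mean $\mu_i\pm\delta$ and the bias function
$$\widetilde f_i=\frac{\mu_if_i\pm\psi}{\mu_i\pm\delta}.$$
The mean feedback changes by $\pm\psi$. Also, $\widetilde f_i(1)=1$ and $\widetilde f_i(0)\ge0$.

In case (a), $\widetilde f_i$ is nondecreasing, and both of its constants are at most $L/2+L/(8\mu_i)\le L$.

In case (b), the numerator has slope between $\beta/4$ and $\beta/2$, and the denominator is at least $1/4$. So $\widetilde f_i$ is nondecreasing and $L$-Lipschitz. If $s>1$, then $f_0^{(\ell)}$ is constant, so the Hölder constant is at most $\beta\le L$. ∎

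Write $\nu_{i,\pm\delta}$ for the environments obtained in this way from $\nu_0$.

Fix $\Lambda>0$. The *audit time* $\tau_i(\delta)$ is the time of the $\lceil\Lambda\delta^{-2}\rceil$-th pull of arm $i$ made at a share $x_i(t)\ge1-h(\delta)$, or $\infty$ if there is no such pull. It is a stopping time and is nonincreasing in $\delta$. When it is finite, let
$$M_i(\delta)=T_i^0+T_i(\tau_i(\delta)).$$

**Lemma B.2 (Change of measure).** Let $\delta\le1$, and let $\nu'$ be obtained from $\nu$ as in Lemma B.1. For every event $G\in\mathcal F_{\tau_i(\delta)\wedge n}$,
$$\Pr\nolimits_\nu[G]^2\le e^{\Lambda+1}\Pr\nolimits_{\nu'}[G].$$

*Proof.* Let $d_t$ be the mean feedback at time $t$ under $\nu$ minus that under $\nu'$, and let $\xi'_t$ be the noise under $\nu'$. All sums below run over $t\le\tau_i(\delta)\wedge n$. The $d_t$ are predictable, and $\sum d_t^2\le\lceil\Lambda\delta^{-2}\rceil\delta^2\le\Lambda+1$.

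The likelihood ratio of the stopped history is $X=\exp(\sum d_t\xi_t'-\frac12\sum d_t^2)$. Hence
$$X^2\le e^{\Lambda+1}\exp\Big(\sum2d_t\xi'_t-2\sum d_t^2\Big).$$
The last factor is an exponential martingale at a bounded stopping time, so it has mean one under $\nu'$. Now apply Cauchy–Schwarz to $\Pr_\nu[G]=\mathbb E_{\nu'}[X\mathbf 1_G]$. ∎

**Lemma B.3 (Audits compound).** If $\tau_i(\delta)<\infty$, then $M_i(\delta)\ge\Lambda\delta^{-2}$. If in addition $\delta\le\bar\delta$ and $\tau_j(\delta')<\tau_i(\delta)$ for some $j\ne i$, then
$$M_i(\delta)\ge\tfrac12\lambda^\sigma\,\delta^{-\sigma}M_j(\delta').$$

*Proof.* The first claim holds by definition. For the second, note that $h=h(\delta)\le1/2$. Just before the pull at time $\tau_i(\delta)$, group $j$ has at least $M_j(\delta')$ members and share at most $h$, while group $i$ has share at least $1/2$. So group $i$ has at least $M_j(\delta')/(2h)$ members. ∎

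**Lemma B.4 (Audits are necessary).** Let $\Lambda=1$ and $\delta\le\bar\delta$. Suppose that $\Pr[\widehat R(n)\ge n\delta/2]\le\zeta$ in both $\nu_{i,+\delta}$ and $\nu_{i,-\delta}$. Then $\Pr_{\nu_0}[\tau_i(\delta)>n]\le2e\sqrt\zeta$.

*Proof.* Split the event $\{\tau_i(\delta)>n\}$ according to whether $T_i(n)\le n/2$ or $T_i(n)>n/2$. Both parts belong to $\mathcal F_{\tau_i(\delta)\wedge n}$. The first forces regret at least $n\delta/2$ in $\nu_{i,+\delta}$, and the second does so in $\nu_{i,-\delta}$. Apply Lemma B.2 to each. ∎

### B.2 Proof of Theorem 5.1

Take $\Lambda=1$ and $\varepsilon=n^{-1/\kappa}$. With $q$ and $c$ as in (4), we have $n\varepsilon=\varepsilon^{-c}$. Define the set of scales
$$\mathcal G=\begin{cases}\{\varepsilon\},&s=1,\\ \{2^k\varepsilon:k\ge0\}\cap(0,\bar\delta\,],&s>1,\end{cases}$$
and the weights $\omega(\delta)=\max\{\delta/\varepsilon^q,\ \varepsilon^q/\delta\}^{1-\sigma}\ge1$. Then
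$$\sum_{\delta\in\mathcal G}\omega(\delta)^{-1/2}\lesssim1,\tag{6}$$
since for $s>1$ the sum is bounded by two geometric series.

**Claim.** There is a constant $c_1>0$ such that, for large $n$, the following holds on every trajectory. If $\tau_i(\varepsilon)\le n$ for all $i$, then for some arm $i$ and some $\delta\in\mathcal G$ the event
$$F_{i,\delta}=\big\{\tau_i(\delta)\le n,\ \ \delta M_i(\delta)\ge c_1\varepsilon^{-c}\omega(\delta)\big\}$$
occurs.

*Proof of the claim.* Label the arms so that $\tau_1(\varepsilon)<\dots<\tau_K(\varepsilon)$. By Lemma B.3,
$$M_{K-1}(\varepsilon)\gtrsim U:=\varepsilon^{-2-(K-2)\sigma}.$$
If $s=1$, one more application gives $\varepsilon M_K(\varepsilon)\gtrsim U=\varepsilon^{-c}$, as required.

Now let $s>1$. Let $\delta$ be the largest scale in $\mathcal G$ with $\tau_K(\delta)>\tau_{K-1}(\varepsilon)$. It exists because $\varepsilon$ qualifies, and $\tau_K(\delta)\le\tau_K(\varepsilon)\le n$. By (4), $U\varepsilon^{q(1-\sigma)}=\varepsilon^{-c}$. Lemma B.3 therefore gives
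$$\delta M_K(\delta)\gtrsim\delta^{1-\sigma}M_{K-1}(\varepsilon)=\varepsilon^{-c}\Big(\frac{\delta}{\varepsilon^q}\Big)^{1-\sigma}\,\frac{M_{K-1}(\varepsilon)}U.\tag{7}$$
This proves the claim when $\delta\ge\varepsilon^q$.

Suppose that $\delta<\varepsilon^q$. For large $n$ we have $2\delta\in\mathcal G$, so $\tau_K(2\delta)<\tau_{K-1}(\varepsilon)$ by maximality. Insert this audit into the sequence $\tau_1(\varepsilon)<\dots<\tau_{K-1}(\varepsilon)$, and apply Lemma B.3 along the longer sequence.

- If the new audit comes first, then $M_{K-1}(\varepsilon)\gtrsim\delta^{-2}\varepsilon^{-(K-1)\sigma}=U(\varepsilon^q/\delta)^2$.
- Otherwise, $M_{K-1}(\varepsilon)\gtrsim U\delta^{-\sigma}\ge U(\varepsilon^q/\delta)^2$, because $\delta^{2-\sigma}\ge\varepsilon^{2-\sigma}=\varepsilon^{2q}$.

In both cases, (7) gives $\delta M_K(\delta)\gtrsim\varepsilon^{-c}(\varepsilon^q/\delta)^{1+\sigma}\ge\varepsilon^{-c}\omega(\delta)$. This proves the claim.

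Suppose now that a policy has $R(n)\le\gamma n\varepsilon$ in every environment. By Markov's inequality and Lemma B.4,
$$\Pr\nolimits_{\nu_0}[\tau_i(\varepsilon)>n]\le2e\sqrt{2\gamma}\quad\text{for every }i.$$
In $\nu_{i,-\delta}$, the event $F_{i,\delta}$ forces regret at least $\delta M_i(\delta)-t_0$, which for large $n$ is at least $c_1n\varepsilon\,\omega(\delta)/2$. This event belongs to $\mathcal F_{\tau_i(\delta)\wedge n}$, so Markov's inequality and Lemma B.2 give
$$\Pr\nolimits_{\nu_0}[F_{i,\delta}]\le e\sqrt{2\gamma/(c_1\omega(\delta))}.$$
By the claim, the events in the last two displays cover the sample space. Summing their probabilities and using (6) gives $1\lesssim\sqrt\gamma$. The worst-case regret is therefore $\gtrsim n\varepsilon=n^{1-1/\kappa}$. ∎

### B.3 Proof of Theorem 5.2

Call the given environment $\nu$, and take $\Lambda=\frac{1-a}2\log n$. For a suboptimal arm $i$, let $\delta_i=\frac32\Delta_i$ and $\tau_i=\tau_i(\delta_i)$. Since $\mu_i+\delta_i\le1$, Lemma B.1(a) gives an environment $\nu'$ in which arm $i$ is optimal by a margin of $\Delta_i/2$. Consistency and Markov's inequality give
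$$\Pr\nolimits_\nu[T_i(n)>n/2]\le\frac{2Cn^{a-1}}{\Delta_i},\qquad\Pr\nolimits_{\nu'}[T_i(n)\le n/2]\le\frac{4Cn^{a-1}}{\Delta_i}.$$
By Lemma B.2,
$$\Pr\nolimits_\nu[\tau_i>n,\ T_i(n)\le n/2]^2\le4eC\,n^{-(1-a)/2}/\Delta_i.$$
So, with probability tending to one under $\nu$, we have $\tau_i\le n$ for every suboptimal arm.

Call a nonempty set $S$ of suboptimal arms *regular* if it is a singleton or if $\delta_i\le\bar\delta$ for all $i\in S$. On the event above, let $u$ and $v$ be the first and last arms of a regular set $S$ to be audited. By Lemma B.3,
$$\widehat R(n)+t_0\ \ge\ \Delta_vM_v(\delta_v)\ \gtrsim\ \Lambda\,\Delta_v\,\Delta_u^{\sigma-2}\prod_{i\in S}\Delta_i^{-\sigma}\ \ge\ \Lambda H(S).$$
Thus $\liminf_nR(n)/\log n\gtrsim(1-a)H(S)$ for every regular $S$.

For a general $S$, let $S'=\{i\in S:\delta_i\le\bar\delta\}$. Each arm of $S\setminus S'$ contributes a bounded factor to the product in $H(S)$. If $S'$ is nonempty, it has the same smallest gap as $S$ and a largest gap that is no greater, so $H(S)\lesssim H(S')$. If $S'$ is empty, then $H(S)\lesssim1\le H(\{i\})$ for any $i\in S$. ∎

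### B.4 Proof of Theorem 5.3

Suppose that the theorem fails. Since $\rho>2$, the exponent $1-1/\rho'$ is then attainable for some $\rho'\in(2,\rho)$. Choose $g>1$ such that
$$D:=g(\rho'-\sigma)<D_*.$$
Fix a large integer $m$, let $\mathcal P=\{1,g,\dots,g^m\}$, and take $\Lambda=1$.

**Step 1: Deadlines.** Choose $\zeta$ with $2eK(m+1)\sqrt\zeta<1$, and take the corresponding policy and constant $C$. For $n_\delta=\lceil(4C/\delta)^{\rho'}\rceil$, we have $Cn_\delta^{1-1/\rho'}\le n_\delta\delta/4$. By Lemma B.4 and a union bound, for every small $\varepsilon$ there is a trajectory on which
$$\tau_i(\varepsilon^p)\le n_{\varepsilon^p}\qquad\text{for all }i\in[K]\text{ and }p\in\mathcal P.$$

List the pairs $(i,p)$ in order of their audit times on this trajectory. Ties occur only within one arm, and we break them by increasing $p$. The pairs of each arm then appear in increasing order of $p$.

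Choose a sequence $\varepsilon\to0$ along which the list is constant and each bounded ratio $\log M_i(\varepsilon^p)/\log(1/\varepsilon)$ converges, say to $\alpha(i,p)$. The deadlines and Lemma B.3 give
$$2p\le\alpha(i,p)\le\rho'p,\tag{8}$$
$$\alpha(i,p)\ge\alpha(j,p')+\sigma p\quad\text{whenever }j\ne i\text{ and }(j,p')\text{ precedes }(i,p).\tag{9}$$
We show that (8) and (9) are incompatible for large $m$.

**Step 2: Blocks.** Cut the list into maximal blocks of pairs with the same arm. Let $(i_k,y_k)$ be the last pair of block $k$, and let $\alpha_k=\alpha(i_k,y_k)$. For $k\ge2$, we have $\alpha_k\ge\max\{2y_k,\alpha_{k-1}+\sigma y_k\}$. So $z_k:=\alpha_k/\alpha_{k-1}>1$, and the definition of $D_*$ gives
$$\frac{y_k}{\alpha_k}\le\min\Big\{\frac12,\frac{z_k-1}{\sigma z_k}\Big\}\le\frac{z_k^{K-1}}{D_*}.\tag{10}$$

Let $J$ be the first block with $y_J=g^m$. For $k<J$, arm $i_k$ has a next block $k^+\ge k+2$, which begins with $(i_k,gy_k)$. Applying (8) and (9) to this pair gives $\alpha_{k^+-1}\le Dy_k$. Hence
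$$\prod_{k<l<k^+}z_l\ \le\ D\,\frac{y_k}{\alpha_k}\ \le\ \frac D2.\tag{11}$$
In particular, $z_l\le D/2$ for $2\le l\le J$.

The first block precedes the pair $(j,1)$ of some other arm, so $\alpha_1\le\rho'$. Therefore $2g^m\le\alpha_J\le\rho'(D/2)^{J-1}$, which shows that $J\to\infty$ as $m\to\infty$.

Let $k_0$ be the first block by which every arm has appeared. It begins with a pair $(i,1)$, so $\alpha_{k_0-1}\le\rho'$. Since $\alpha_k\ge\sigma k$, we get $k_0\le1+\rho'/\sigma$, a bound independent of $m$. In particular, $J>k_0$ for large $m$.

**Step 3: Multiplying.** Let $k_0<l<J$. For each of the $K-1$ arms other than $i_l$, its last block $k$ before $l$ satisfies $k<l<k^+$. So $z_l$ appears on the left of (11) for $K-1$ values of $k<J$.

Multiply (11) over $1\le k<J$, using the bound $D/2$ for $k=1$ and (10) for $k\ge2$. Since every $z_l$ exceeds $1$,
$$\prod_{k_0<l<J}z_l^{K-1}\ \le\ \frac D2\Big(\frac D{D_*}\Big)^{J-2}\prod_{2\le k<J}z_k^{K-1}.$$
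Cancelling the common factors leaves
$$1\le\Big(\frac D2\Big)^{1+(K-1)(k_0-1)}\Big(\frac D{D_*}\Big)^{J-2}.$$
As $m\to\infty$, the first factor stays bounded and the second tends to zero. This is a contradiction. ∎
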